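# Surplus Coverage and the Number of Masks Needed for Learning from Incomplete Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a signal distribution can be learned from data seen only through a few fixed random masks, at almost the sampling rate needed when the distribution is known. If $m_0$ random coordinates out of $n$ stably determine a signal, then $G$ masks of size $m_0+O((n/G)\log n)$ determine the unknown model to exponentially small resolution. For quantized signals and manifolds the guarantee holds in total variation, and for sparse signals and unions of subspaces it is exact. For arbitrary quantized data, we give a self-supervised loss whose minimizer satisfies a supervised oracle inequality. These results answer a question of Tachella, Chen and Davies on inpainting operators and approximate models.

## 1. Introduction

### 1.1. Unsupervised Learning, Masks, and $m>k+n/G$

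In many inverse problems, no complete signal is ever recorded. Each training signal $x\in\mathbb R^n$ is seen through one of $G$ fixed operators, each making $m<n$ measurements. The signal model must then be learned from the same incomplete data that it is meant to complete. A basic question is how large $m$ and $G$ must be for this to be possible.

Tachella, Chen and Davies [1, 2] answered it for *generic* linear operators. An unknown bounded set of box-counting dimension $k$ is identified by almost every $G$-tuple of operators once $m>k+n/G$. However, the operators in inpainting and accelerated MRI are *masks*, which select coordinates in a fixed basis, and masks form a null set. Sufficient conditions for such operators, and for models that are only approximately low-dimensional, are left open in [1]. See [3] for a recent survey.

The known results for masks are of two kinds. Those of the first kind assume a specific generic model: a subspace [4], a union of subspaces [5], or a subspace after a polynomial lift [6]. Those of the second kind allow general distributions, but need a very rich family of masks. The guarantee for AmbientGAN [7] erases pixels independently, so that every mask occurs, and its sample bound is exponential in $n$. Splitting losses [8, 9] predict one part of a measurement from another. Their guarantees [10, 11] require that, given the input part, every other coordinate can appear in the held-out part. With few random masks this typically fails, because the input part lies in only one mask.

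We show that the law $m>k+n/G$ has a counterpart for masks, in which dimension is replaced by the number $m_0$ of random coordinates that suffice when the model is *known*. The relevant quantity is the *surplus coverage*
$$\Gamma=\frac{G\,(m-m_0)}{n}.$$
The two settings compare as follows.

| | **Generic operators** [1, 2] | **Random masks** |
|---|---|---|
| Size of the model | dimension $k$ | known-model sample size $m_0$ |
| Necessary | $Gm/n\ge 1$ | $Gm/n\gtrsim\log n$, for $m\le n/2$ |
| Sufficient | $G(m-k)/n>1$ | $G(m-m_0)/n\gtrsim\log n$ |

### 1.2. The Observation Model

Throughout, $1\le m_0<m\le n$, the norm $\|\cdot\|$ is the supremum norm, and $x_S$ is the restriction of $x$ to $S\subseteq[n]$. The masks $S_1,\dots,S_G$ are independent uniform $m$-subsets of $[n]$. They are drawn once and then kept fixed. Signals follow an unknown Borel distribution $\mu$ on $[0,1]^n$, which does not depend on the masks.

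Unlimited data reveal exactly the marginals of $\mu$ on $S_1,\dots,S_G$. Call a distribution $\nu$ on $[0,1]^n$ *consistent* if it has the same marginals. The remaining *ambiguity* at resolution $\tau\ge0$ is
$$\operatorname{amb}_\tau(\mu)=\sup_{\nu\text{ consistent}}\ \inf\ \mathbb P(\|x-y\|>\tau),$$
where the infimum runs over couplings of $x\sim\mu$ and $y\sim\nu$. Thus $\operatorname{amb}_0$ measures total variation. No structure is imposed on $\nu$, so the learner need not know what kind of model it is looking for.

For a signal set $\mathcal X\subseteq\mathbb R^n$, we follow [1] and put
$$\hat{\mathcal X}=\{y\in\mathbb R^n:\ \text{for every } g \text{ there is } x\in\mathcal X \text{ with } y_{S_g}=x_{S_g}\}.$$
The set is *identified* if $\hat{\mathcal X}=\mathcal X$.

Our hypothesis says that reconstruction is stable when the model is known.

**Definition 1.1.** Let $\Lambda\ge1$. A set $Z\subseteq\mathbb R^n$ is *$\Lambda$-recoverable from* $I\subseteq[n]$ if
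$$\|z-z'\|\le\Lambda\|z_I-z'_I\|\qquad\text{for all }z,z'\in Z.$$
The distribution $\mu$ is *$(m_0,\Lambda,\eta)$-recoverable* if each $m_0$-set $I$ has a Borel set $\mathcal X_I\subseteq[0,1]^n$, $\Lambda$-recoverable from $I$, such that $\mathbb P(x\notin\mathcal X_I)\le\eta$ for $x\sim\mu$ and an independent uniform $I$.

This holds whenever some $\Lambda$-Lipschitz decoder fails with probability at most $\eta$: take $\mathcal X_I$ to be the set on which it succeeds. Only $\log\Lambda$ will enter our bounds, so polynomially large constants are harmless.

**Definition 1.2.** Such a $\mu$ is moreover *$\tau$-flat* if the $\mathcal X_I$ can be chosen so that each $x\in\bigcup_I\mathcal X_I$ has a linear space $T_x$, depending on $x$ in a Borel way, with two properties:

1. $\operatorname{dist}(x'-x,T_x)\le\|x'-x\|^2/\tau$ for all $x'\in\bigcup_I\mathcal X_I$.
2. $T_x$ is $\Lambda$-recoverable from $I$ whenever $x\in\mathcal X_I$.

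For a manifold, $T_x$ is the tangent space. For a grid of spacing at least $\tau$, it is $\{0\}$.

### 1.3. Contributions

- A reduction from learning an unknown model to stable recovery under a known model, for independent random masks.
- A self-supervised loss with a finite-sample oracle inequality, which needs no low-dimensionality.
- The sharp threshold $G\sim(n/m)\log n$ for quantized signals, and bounds of that order for sparse signals, unions of subspaces and manifolds.
- Lower bounds, including an example showing that dimension and stable recovery alone do not imply exact identification.

### 1.4. Main theorems: surplus coverage and identification

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mu$ be $(m_0,\Lambda,\eta)$-recoverable, and let $\varepsilon,\delta,\tau\in(0,1]$. If*
$$\Gamma\ \ge\ (1+\varepsilon)\log n+\frac C\varepsilon\log\frac{2\Lambda\log(2nG/\tau)}{\varepsilon\delta},\tag{1}$$
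*then $\mathbb E\operatorname{amb}_\tau(\mu)\le\delta+7G\eta/\varepsilon$. If $\mu$ is also $\tau$-flat, the same bound holds for $\mathbb E\operatorname{amb}_0(\mu)$.*

When $\Lambda$, $G$, $1/\delta$ and $\log(1/\tau)$ are polynomial in $n$, it therefore suffices that
$$m\ \ge\ m_0+O\!\left(\frac nG\log n\right).$$
In particular, $m=2m_0$ works with $O((n/m)\log n)$ masks, and $m=m_0+1$ works with $O(n\log n)$ masks.

A uniform hypothesis gives exact identification of the signal set. By a cone we mean a set closed under multiplication by positive scalars.

**Theorem 2.** *Let $\mathcal X\subseteq\mathbb R^n$ be nonempty, and let $D\supseteq\mathcal X-\mathcal X$ be a cone that is $\Lambda$-recoverable from a uniform $m_0$-set with probability at least $1-\eta$. Let $\varepsilon,\delta\in(0,1]$. There is an absolute constant $C$ such that if*
$$\Gamma\ge(1+\varepsilon)\log n+\frac C\varepsilon\log\frac{2\Lambda}\delta,$$
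*then, with probability at least $1-G\eta-\delta$, we have $\hat{\mathcal X}=\mathcal X$, and every distribution on $\mathcal X$ is determined among all distributions on $\mathbb R^n$ by its $G$ marginals.*

Our third result drops recoverability altogether and uses finitely many samples. Let signals lie in $\Sigma^n$, where $|\Sigma|=q\ge2$. A *decoder* $f$ assigns to each $m_0$-set $I$ a map $f_I:\Sigma^I\to\Sigma^n$ that keeps the observed coordinates.

Let $\ell:\Sigma^2\to[0,1]$ vanish on the diagonal, put $\ell(x,y)=\sum_i\ell(x_i,y_i)$, and let $d_H$ be the Hamming distance. The supervised risks of $f$ are
$$R(f)=\mathbb E\,\ell(x,f_I(x_I)),\qquad H(f)=\mathbb E\,d_H(x,f_I(x_I)),$$
with $x\sim\mu$ and $I$ uniform. A *masked sample* is a pair $(g,x_{S_g})$, with $g$ uniform in $[G]$ and $x\sim\mu$ independent of it.

**Theorem 3.** *Let $\mathcal F$ be a finite class of decoders, let $\varepsilon\in(0,1]$, and suppose that $\Gamma\ge4\varepsilon^{-2}\log(nq)$. There is a learner that chooses $m_0$-sets $I_g\subseteq S_g$ and, from $N$ independent masked samples, a decoder $\hat f\in\mathcal F$, such that for every distribution $\mu$ on $\Sigma^n$,*
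$$\mathbb E\,\ell\big(x,\hat f_{I_g}(x_{I_g})\big)\ \le\ \min_{f\in\mathcal F}\big(R(f)+7\varepsilon H(f)\big)+2\varepsilon+\frac{12\,n\log|\mathcal F|}{\varepsilon N}.$$
*The expectation is over the masks, the training procedure, and a new pair $(g,x)$.*

The left side counts errors on all $n$ coordinates, including those that mask $g$ never shows. For the Hamming loss, the leading term is $1+7\varepsilon$ times the best supervised risk. The last term has the same order as in the usual bound for risk minimization on complete data. The number of masks does not depend on $\mathcal F$ or $\mu$.

### 1.5. Applications

**Quantized Signals.** Over a finite alphabet, stability is automatic. To leading order, the model is identified as soon as every coordinate has been seen.

**Theorem 4.** *Let $n\to\infty$ with $q=n^{o(1)}$, $m_0=o(m)$ and $m=o(n)$. Let $\mu$ be a distribution on $\{0,\frac1q,\dots,\frac{q-1}q\}^n$ for which some decoder recovers $x$ from $m_0$ random coordinates with probability at least $1-n^{-2}$. Fix $\varepsilon\in(0,1)$.*

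- *If $G\ge(1+\varepsilon)\frac nm\log n$, then $\mathbb E\operatorname{amb}_0(\mu)\to0$.*
- *If $G\le(1-\varepsilon)\frac nm\log n$, then $\operatorname{amb}_0(\mu)\ge\frac12$ with probability tending to one.*

**Unions of Subspaces and Sparse Signals.** The *coherence* of a subspace is the largest diagonal entry of its orthogonal projector. It is at least $k/n$ in dimension $k$. The next theorem needs no genericity. Part (a) includes the ranges of piecewise linear generators, and part (b) includes subsampled cosine and Hadamard transforms.

**Theorem 5.** *Let $\lambda\ge1$ and $G\ge C\lambda\frac nm\log n$. Then $\hat{\mathcal X}=\mathcal X$ with probability at least $1-2n^{-\lambda}$ in each of the following cases.*

*(a) $\mathcal X$ lies in a union of $M$ nonzero subspaces, every sum of at most four of them has coherence at most $\kappa$, and $m\ge C\lambda\, n\kappa\log(nM)$.*

*(b) Every signal in $\mathcal X$ is $s$-sparse in one orthonormal basis whose entries are at most $A/\sqrt n$ in absolute value, and $m\ge C\lambda\, s\log^2(2s)\log n$.*

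*The constant $C$ is absolute in (a), and depends only on $A$ in (b).*

**Manifolds.** Király and Theran [12] showed that, for a known variety, the coherence of its tangent spaces controls the sampling rate at which a generic signal has finitely many completions. We use their tangent-space argument for nearby points, and a separation condition for distant ones.

**Theorem 6.** *Let $\lambda\ge1$, $r,\alpha\in[n^{-\lambda},1]$ and $\gamma\in(0,1]$. Let $\mu$ be any distribution on a compact $C^2$ submanifold $\mathcal X\subseteq[0,1]^n$ without boundary. Suppose that:*

- *$\mathcal X$ has reach at least $r$, and its tangent spaces have coherence at most $\kappa$;*
- *$\mathcal X$ is covered by $M$ balls of radius $\alpha/4$;*
- *any two points of $\mathcal X$ at distance more than $r/(6n^2)$ differ by at least $\alpha$ in at least $\gamma n$ coordinates.*

*There is an absolute constant $C$ such that if*
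$$m\ge C\big(\lambda\, n\kappa\log n+\gamma^{-1}\log(Mn^\lambda)\big)\quad\text{and}\quad G\ge C\lambda\frac nm\log n,$$
*then $\mathbb E\operatorname{amb}_0(\mu)\le2n^{-\lambda}$.*

For a $k$-dimensional manifold with $\kappa=O(k/n)$, $M=n^{O(k)}$ and constant $\gamma,\lambda$, masks of size $O(k\log n)$ suffice.

### 1.6. Small overlaps and the iterated logarithm

One could try to glue the marginals together along the overlaps of the masks. Two masks share about $m^2/n$ coordinates, so this needs $m\gtrsim\sqrt{nm_0}$. Our theorems apply even when most pairs of masks are disjoint.

The argument is easiest to see for a finite alphabet. A false signal $y$ agrees with some true signal $x^g$ on each $S_g$. The first $m_0$ coordinates of $S_g$ determine $x^g$, and the remaining ones are an independent test of whether $x^g=y$. If $y$ differs from the $x^g$ in $t$ places on average, it passes all tests with probability at most $e^{-\Gamma t}$. On the other hand, $y$ is one of about $(nq)^t$ modifications of the closest $x^g$. There is no need for a union bound over that $x^g$, because each $x^g$ has law $\mu$ whatever the masks are.

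The split of each mask is the one used in [8–11], and weighting a union bound by description length is Occam's razor [13]. Goldreich and Sudan [14] used a union bound over all words to thin out the tests of a locally testable code. The new ingredient here is to describe a false signal relative to its own reconstructions, at a scale chosen from their errors.

The following limits are proved in Appendix A.

**Theorem 7.**

*(a) Let $m<n$ and $\tau<\frac12$. For every $\mu$, we have $\operatorname{amb}_\tau(\mu)\ge\frac12$ with probability at least $1-n^{-1}(1-m/n)^{-G}$.*

*(b) There is an $(m_0,2n,0)$-recoverable, $\frac1{2n}$-flat $\mu$ with $\operatorname{amb}_0(\mu)=1$ whenever $\Gamma<1-m_0/n$.*

*(c) Let $n\to\infty$, $m_0=\lfloor n^{1/3}\rfloor$, $m=2m_0$ and $G=\lfloor n/40\rfloor$. There is a $\mu$ whose support $\mathcal X$ is finite and $4n^2$-recoverable from every $m_0$-set, such that $\operatorname{amb}_0(\mu)=1$ and $\hat{\mathcal X}\ne\mathcal X$ with probability tending to one.*

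For polynomial parameters, (a) shows that our number of masks has optimal order when $2m_0\le m\le n/2$. Part (b) shows that it is within a factor $O(\log n)$ of optimal whenever $m_0\le n/2$. In (c), the surplus coverage has order $n^{1/3}$ and the signal set has dimension zero. So the dependence on $\tau$ in Theorem 1 cannot be removed, and Theorem 2 fails if only $\mathcal X$ is assumed recoverable.

## 2. Surplus Coverage and Model Identification

We split each mask as $S_g=I_g\cup V_g$. Here $I_g$ is a uniform $m_0$-subset of $S_g$, chosen independently for each $g$, and $V_g=S_g\setminus I_g$. Given $I_1,\dots,I_G$, the sets $V_g$ are independent and uniform among the $(m-m_0)$-subsets of $[n]\setminus I_g$. For a fixed $T\subseteq[n]\setminus I_g$, this gives
$$\mathbb P(V_g\cap T=\emptyset)\le\Big(1-\frac{|T|}{n-m_0}\Big)^{m-m_0}\le e^{-\Gamma|T|/G}.\tag{2}$$

### 2.1. Description Length and Bounds at One Scale

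Fix $p\in(0,1]$, and put $b=\lceil12\Lambda\rceil$ and $L=\log(8b/p)$.

**Definition 2.1.** For $y\in\mathbb R^n$, let $N(y,t)=\#\{i:|y_i|>t\}$. The *description length* of $y$ is
$$\operatorname{len}(y)=N(y,1)\log n+L\sum_{j\ge0}N(y,b^j).$$

**Definition 2.2.** A tuple $(Z_1,\dots,Z_G)$ of subsets of $\mathbb R^n$ is *safe* if
$$\frac\Gamma G\sum_gN(y-z^g,\,b-1)\le\operatorname{len}(y)$$
for all $y\in\mathbb R^n$ and $z^g\in Z_g$ that satisfy $\|(y-z^g)_{S_g}\|\le1$ for every $g$.

In words, a vector with a short description cannot pass all the tests while being far from its reconstructions.

**Lemma 2.3.** *Fix $I_1,\dots,I_G$. For each $g$, let $Z_g$ be a fixed set that contains $0$ and is $\Lambda$-recoverable from $I_g$. Then $(Z_1,\dots,Z_G)$ is safe with probability at least $1-p$ over $V_1,\dots,V_G$.*

*Proof.* For $w\in\mathbb Z^n$, put
$$\operatorname{len}^*(w)=\sum_{i:\,w_i\ne0}\big(\log n+L\operatorname{dig}(w_i)\big),$$
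where $\operatorname{dig}(a)=\#\{j\ge0:b^j\le|a|\}$. At most $2b^j$ integers have $\operatorname{dig}(a)=j$, so
$$\sum_{w\ne0}e^{-\operatorname{len}^*(w)}\le\Big(1+\frac2n\sum_{j\ge1}(p/8)^j\Big)^n-1\le e^{p/2}-1\le p.\tag{3}$$

Let $W$ be the set of $w\in\mathbb Z^n$ such that, for every $g$, some $\zeta\in Z_g$ has $\|(w-\zeta)_{I_g}\|\le2$. Fix such a point $\zeta^g(w)$, taking $\zeta^g(0)=0$, and put
$$T_g(w)=\{i:\ |w_i-\zeta^g(w)_i|>4\Lambda+2\}.$$
These sets do not depend on $V_1,\dots,V_G$, and $T_g(w)\cap I_g=\emptyset$.

Let $E_w$ be the event that $V_g\cap T_g(w)=\emptyset$ for all $g$ and $\frac\Gamma G\sum_g|T_g(w)|>\operatorname{len}^*(w)$. The event $E_0$ is empty, and (2) gives $\mathbb P(E_w)\le e^{-\operatorname{len}^*(w)}$. By (3), with probability at least $1-p$ no $E_w$ occurs. We show that the tuple is then safe.

Take $y$ and $z^g$ as in Definition 2.2. If $y_i=0$, let $w_i=0$. Otherwise, let $w_i$ be the sign of $y_i$ times the largest integer strictly below $|y_i|$. Then $\|y-w\|\le1$, and $|y_i|>b^j$ holds exactly when $|w_i|\ge b^j$. Hence $\operatorname{len}^*(w)=\operatorname{len}(y)$.

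Since $\|(w-z^g)_{I_g}\|\le2$, we have $w\in W$. Recoverability gives $\|\zeta^g(w)-z^g\|\le4\Lambda$, so
$$\|(w-\zeta^g(w))-(y-z^g)\|\le4\Lambda+1.$$
It follows that $T_g(w)$ misses $S_g$. Since $b-1\ge8\Lambda+3$, it also follows that $T_g(w)$ contains every $i$ with $|y_i-z^g_i|>b-1$. As $E_w$ does not occur,
$$\frac\Gamma G\sum_gN(y-z^g,b-1)\le\frac\Gamma G\sum_g|T_g(w)|\le\operatorname{len}(y).\qquad\square$$

Lemma 2.3 pays for errors above $1$, but detects only errors above roughly $b$. The next lemma finds a scale at which this mismatch costs little.

**Lemma 2.4.** *Let $\theta\in(0,1]$, and suppose that*
$$\Gamma\ge(1+3\theta)\log n+8L/\theta.\tag{4}$$
*Put $J=\lceil2\theta^{-1}\log(nG)\rceil$ and $B=b^{J+1}$. Let $e^1,\dots,e^G\in\mathbb R^n$, not all zero. Then there is an integer power $\sigma$ of $b$ with $\sigma<\max_g\|e^g\|\le B\sigma$, such that at least $\theta G/2$ indices $h$ satisfy*
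$$\operatorname{len}(e^h/\sigma)<\frac\Gamma G\sum_gN(e^g/\sigma,\,b).\tag{5}$$

*Proof.* For $s\in\mathbb Z$, let $a_s=\frac1G\sum_gN(e^g,b^s)\le n$. The sequence $(1+\theta)^sa_s$ tends to zero in both directions and is not identically zero. Let $s$ maximize it, and put $\sigma=b^{s-1}$. Then $a_s>0$, and
$$a_{s+j}\le(1+\theta)^{-j}a_s\qquad\text{for all }j\in\mathbb Z.$$
Since $(1+\theta)^J>e^{\theta J/2}\ge nG$, we get $a_{s+J}<1/G$, and so $a_{s+J}=0$. Together with $a_s>0$, this gives both bounds on $\max_g\|e^g\|$.

The right side of (5) is $\Gamma a_s$. By (4), the average of the left side over $h$ is
$$a_{s-1}\log n+L\sum_{j\ge-1}a_{s+j}\ \le\ a_s\Big((1+\theta)\log n+\frac{(1+\theta)^2L}{\theta}\Big)\ \le\ \frac{\Gamma a_s}{1+\theta}.$$
By Markov's inequality, (5) fails for at most a fraction $1/(1+\theta)\le1-\theta/2$ of the indices. $\square$

### 2.2. The Main Theorem

Recall the claim of Theorem 1. Under (1), the expected ambiguity at resolution $\tau$ is at most $\delta+7G\eta/\varepsilon$, and in the flat case the same holds at resolution zero.

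*Proof of Theorem 1.* Put $\theta=\varepsilon/3$, and take $J$ and $B$ from Lemma 2.4. Let $\mathcal S$ be the set of powers of $b$ in $[\tau/(4B^2),1]$. Then
$$|\mathcal S|\le2J+4+\log(1/\tau)=O\big(\varepsilon^{-1}\log(2nG/\tau)\big).$$
Choose $p=\theta\delta/(2|\mathcal S|+2)$. Then $L$ is at most a constant times the last logarithm in (1). So (1) implies (4) when $C$ is large enough.

*Good centers.* Call $c\in[0,1]^n$ *good* if:

- $c\in\mathcal X_{I_g}$ for every $g$;
- the tuple $\big((\mathcal X_{I_g}-c)/\sigma\big)_g$ is safe for every $\sigma\in\mathcal S$;
- in the flat case, $(T_c,\dots,T_c)$ is safe.

Let $\mathcal B$ be the set of points that are not good. It is a projection of a Borel set, and hence $\mu$-measurable. Recoverability is preserved by translation and scaling. So, for fixed $c$ and $I_1,\dots,I_G$ satisfying the first condition, Lemma 2.3 applies to each of the at most $|\mathcal S|+1$ tuples. Therefore
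$$\mathbb E\,\mu(\mathcal B)\le G\eta+\theta\delta/2.$$
The quantity
$$\xi=\sum_g\big(1-\mu(\mathcal X_{I_g})\big)+\frac2\theta\,\mu(\mathcal B)$$
thus has expectation at most $\delta+7G\eta/\varepsilon$. It remains to bound the ambiguity by $\xi$.

*A coupling.* Fix the masks, their splits, and a consistent $\nu$. Draw $y\sim\nu$. For each $g$, draw $x^g$ from the conditional law of $\mu$ given that the coordinates in $S_g$ equal $y_{S_g}$. By consistency, each $x^g$ has law $\mu$, and $e^g=y-x^g$ vanishes on $S_g$ almost surely.

By a union bound and Markov's inequality, the following event has probability at least $1-\xi$: we have $x^g\in\mathcal X_{I_g}$ for all $g$, and fewer than $\theta G/2$ of the $x^g$ lie in $\mathcal B$. We show that on this event $\|y-x^1\|\le\tau$, and that $y=x^1$ in the flat case.

Suppose not. Lemma 2.4 gives a scale $\sigma<1$ and an index $h$ such that (5) holds and $c=x^h$ is good.

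*Case 1: $\sigma\in\mathcal S$.* This case always applies if $\|y-x^1\|>\tau$, because then $B\sigma>\tau$. Put $z^g=(x^g-c)/\sigma$, which lies in $(\mathcal X_{I_g}-c)/\sigma$. The vector $e^h/\sigma-z^g=e^g/\sigma$ vanishes on $S_g$. Safety gives
$$\frac\Gamma G\sum_gN(e^g/\sigma,b-1)\le\operatorname{len}(e^h/\sigma),$$
which contradicts (5).

*Case 2: $\sigma<\tau/(4B^2)$ and $\mu$ is flat.* We have $\|x^g-c\|\le\|e^g\|+\|e^h\|\le2B\sigma$, so
$$\operatorname{dist}(x^g-c,T_c)\le4B^2\sigma^2/\tau\le\sigma.$$
Choose $z^g\in T_c$ within distance $1$ of $(x^g-c)/\sigma$. Then $e^h/\sigma-z^g$ is within distance $1$ of $e^g/\sigma$. Its entries on $S_g$ are therefore at most $1$ in absolute value, and
$$N(e^h/\sigma-z^g,\,b-1)\ge N(e^g/\sigma,\,b).$$
Safety of $(T_c,\dots,T_c)$ again contradicts (5). $\square$

*Proof of Theorem 2.* Put $\theta=\varepsilon/3$ and $p=\delta$, so that (4) holds when $C$ is large enough. With probability at least $1-G\eta-\delta$, the cone $D$ is recoverable from every $I_g$ and $(D,\dots,D)$ is safe. Assume this.

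Let $y$ agree with $x^g\in\mathcal X$ on $S_g$ for each $g$, and put $e^g=y-x^g$. If these vectors are not all zero, take $\sigma$ and $h$ from Lemma 2.4. The points $z^g=(x^g-x^h)/\sigma$ lie in $D$, so safety contradicts (5), as in Case 1. Hence $y=x^1\in\mathcal X$. Applying this to the coupling above proves the statement about distributions. $\square$

*Remark 2.5.* Uniformity of the $I_g$ was used only to bound the probability that recovery fails. Both proofs allow any law on the $m_0$-sets $I_g$, such as variable-density sampling, provided that recoverability holds for that law and the $V_g$ are uniform.

### 2.3. A self-supervised loss for arbitrary distributions

We turn to Theorem 3. The learner makes the random split $S_g=I_g\cup V_g$ once. Put $\beta=(m-m_0)/(n-m_0)$, so that $\beta G\ge\Gamma$. For a decoder $f$, write $f_g(y)=f_{I_g}(y_{I_g})$, and let
$$w_{g,i}(y)=\ell\big(y_i,f_g(y)_i\big)+\varepsilon\,\mathbf 1[y_i\ne f_g(y)_i].$$
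These numbers lie in $[0,2]$ and vanish for $i\in I_g$. The full error and its inflated held-out estimate are
$$w_g(y)=\sum_iw_{g,i}(y),\qquad v_g(y)=\frac{1+\varepsilon}\beta\sum_{i\in V_g}w_{g,i}(y).$$
The estimate $v_g$ ignores what $f_g$ does outside $S_g$. We therefore penalize a decoder if, near one of its own outputs, there is a signal on which the estimate is too optimistic.

**Definition 2.6.** For $c\in\Sigma^n$, let
$$\Phi_f(c)=\max\Big\{0,\ \max_{y\in\Sigma^n}\Big[\frac1G\sum_h\big(w_h(y)-v_h(y)\big)-\varepsilon\, d_H(y,c)\Big]\Big\}.$$
The loss of $f$ on a masked sample is
$$Q_f(g,x)=v_g(x)+\Phi_f(f_g(x)).$$

This loss depends on $x$ only through $x_{S_g}$, and it takes values in $[0,6n]$. The distance-penalized maximum has the form used in distributionally robust training [15].

**Proposition 2.7.**

*(a) For all masks, all decoders $f$ and all $x\in\Sigma^n$,*
$$\frac1G\sum_gQ_f(g,x)\ \ge\ \frac1G\sum_g\ell(x,f_g(x)).$$

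*(b) If $\Gamma\ge4\varepsilon^{-2}\log(nq)$ and $f$ is fixed, then $\mathbb E\,Q_f(g,x)\le R(f)+3\varepsilon H(f)+\varepsilon$. The expectation is over the split masks, $g$ and $x$.*

*Proof.* For (a), take $y=x$ in each $\Phi_f(f_g(x))$ and average over $g$. The terms $v_g(x)$ cancel, and $w_g(x)-\varepsilon d_H(x,f_g(x))=\ell(x,f_g(x))$.

For (b), fix $I_1,\dots,I_G$. We use the inequality
$$1-e^{-t}\ge t/(1+\varepsilon)\qquad\text{for }0\le t\le\varepsilon.\tag{6}$$
For fixed $y$ and $h$, the numbers $t_i=\frac\varepsilon4(1+\varepsilon)w_{h,i}(y)$ lie in $[0,\varepsilon]$. Lemma B.1 and (6) give
$$\mathbb E\exp\Big(-\sum_{i\in V_h}t_i\Big)\le\exp\Big(-\beta\sum_i(1-e^{-t_i})\Big)\le\exp\Big(-\frac{\varepsilon\beta}4w_h(y)\Big).$$
Equivalently, $\mathbb E\exp\big(\frac{\varepsilon\beta}4(w_h(y)-v_h(y))\big)\le1$.

Put $u=\varepsilon\beta G/4$, so that $u\varepsilon\ge\log(nq)$. By independence of the $V_h$, every fixed $c$ satisfies
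$$\mathbb E\,e^{u\Phi_f(c)}\le1+\sum_y(nq)^{-d_H(y,c)}\le1+(1+1/n)^n<4\le nq.$$
Jensen's inequality gives $\mathbb E\,\Phi_f(c)\le\varepsilon$. This applies to $c=f_g(x)$, which does not depend on $V_1,\dots,V_G$.

Finally, the mean of $v_g(x)$ over $V_g$ is $(1+\varepsilon)w_g(x)$. Hence
$$\mathbb E\,Q_f(g,x)\le(1+\varepsilon)\big(R(f)+\varepsilon H(f)\big)+\varepsilon,$$
and (b) follows from $R(f)\le H(f)$. $\square$

Part (a) holds for all decoders at once, while part (b) is needed only for the best one. This is why the number of masks does not depend on $\mathcal F$.

*Proof of Theorem 3.* Fix the split masks. Let $Q(f)$ be the mean of $Q_f$ over a masked sample, let $\hat Q(f)$ be its empirical mean, and let $\hat f$ minimize $\hat Q$ over $\mathcal F$. Applying (6) to $t=\varepsilon Q_f/(6n)$ for each sample gives
$$\mathbb E\exp\Big(\frac{\varepsilon N}{6n}\Big(\frac{Q(f)}{1+\varepsilon}-\hat Q(f)\Big)\Big)\le1.$$
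Summing over $\mathcal F$ and using Jensen's inequality, we obtain
$$\mathbb E\max_{f\in\mathcal F}\Big(\frac{Q(f)}{1+\varepsilon}-\hat Q(f)\Big)\le\frac{6n\log|\mathcal F|}{\varepsilon N}.$$
Since $\hat Q(\hat f)\le\hat Q(f)$, every fixed $f\in\mathcal F$ satisfies
$$\mathbb E\,Q(\hat f)\le(1+\varepsilon)Q(f)+\frac{12n\log|\mathcal F|}{\varepsilon N}.$$
By Proposition 2.7(a), $Q(\hat f)$ bounds the risk of $\hat f$. Now average over the split masks and apply Proposition 2.7(b). The result follows from
$$(1+\varepsilon)\big(R(f)+3\varepsilon H(f)+\varepsilon\big)\le R(f)+7\varepsilon H(f)+2\varepsilon.\qquad\square$$

## 3. Identification for Quantized Signals, Subspaces, and Manifolds

Discarding masks can only increase the ambiguity and enlarge $\hat{\mathcal X}$. We may therefore work with an initial segment of the masks.

### 3.1. Quantized Signals: the Coverage Threshold

*Proof of Theorem 4.* Let $\mathcal X_I$ be the set of grid points that the decoder recovers from $I$. Distinct points of $\mathcal X_I$ differ on $I$, by at least $1/q$. So $\mu$ is $(m_0,q,n^{-2})$-recoverable, and it is $1/q$-flat with $T_x=\{0\}$.

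Keep $G_0=\lceil(1+\varepsilon)\frac nm\log n\rceil$ masks. Their surplus coverage is at least $(1+\varepsilon-o(1))\log n$. Apply Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$, and with $\delta=1/\log n$. The last term of (1) is $o(\log n)$, and $G_0n^{-2}\to0$. This proves the first statement.

The second follows from Theorem 7(a), since then $n(1-m/n)^G\ge n^{\varepsilon-o(1)}$. $\square$

### 3.2. Unions of Subspaces: the Cone of Differences

For Theorems 5 and 6, put $m_0=\lfloor m/2\rfloor$ and keep $G_0=\lceil C_1\lambda\frac nm\log n\rceil$ masks. Here $C_1$ is a large absolute constant, and $C$ is much larger than $C_1$. The hypotheses give $m\ge C_1\lambda\log n$. Hence $G_0\le n$, and the surplus coverage is at least $\frac12C_1\lambda\log n$.

Recoverability is preserved when $I$ grows. To verify it, we may therefore draw at most $m_0$ coordinates with replacement and complete them at random to a uniform $m_0$-set.

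**Lemma 3.1.** *A subspace $T$ of coherence at most $\kappa$ is $\sqrt{2n}$-recoverable from a uniform $m_0$-set, except with probability at most $ne^{-m_0/(8n\kappa)}$.*

*Proof.* Let $u_1,\dots,u_n$ be the rows of a matrix whose columns are an orthonormal basis of $T$. Draw $i_1,\dots,i_{m_0}$ with replacement. The matrices $u_{i_j}u_{i_j}^\top$ have norm at most $\kappa$, and their sum has mean $\frac{m_0}n\mathrm{Id}$. By Lemma B.2, outside the stated probability every $v\in T$ satisfies
$$\|v\|^2\le\|v\|_2^2\le\frac{2n}{m_0}\sum_jv_{i_j}^2\le2n\|v_I\|^2.\qquad\square$$

*Proof of Theorem 5.* In case (a), let $D$ be the union of all sums of at most two of the subspaces. Then $D-D$ lies in at most $M^4$ subspaces of coherence at most $\kappa$. By Lemma 3.1, $D$ is $\sqrt{2n}$-recoverable except with probability at most
$$M^4ne^{-m_0/(8n\kappa)}\le n^{-\lambda-1}.$$

In case (b), let $D$ be the cone of $2s$-sparse signals. Apply Lemma B.3, with sparsity $4s$, to $\lceil(\lambda+1)/c\rceil$ independent batches of coordinates. These use at most $m_0$ draws in total. Except with probability $n^{-\lambda-1}$, some batch succeeds. The computation in Lemma 3.1 then shows that $D$ is $\sqrt{2n}$-recoverable.

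In both cases, apply Theorem 2 with $\varepsilon=1$ and $\delta=n^{-\lambda}$. $\square$

### 3.3. Manifolds: Tangent Spaces and Separation

*Proof of Theorem 6.* Put $\tau=r/n$, $\Lambda_0=\sqrt{2n}$ and $\Lambda=\max(2\Lambda_0,2/\alpha)$. Let $T_x$ be the tangent space at $x$. Lemma B.4 gives $\operatorname{dist}(x'-x,T_x)\le\|x'-x\|^2/\tau$ for all $x,x'\in\mathcal X$.

Let $\mathcal X_I$ be the closed set of those $x\in\mathcal X$ for which $T_x$ is $\Lambda$-recoverable from $I$ and
$$\|x'-x\|\le\Lambda\|(x'-x)_I\|\qquad\text{for all }x'\in\mathcal X.$$
Fix $x\in\mathcal X$. We bound the probability that $x\notin\mathcal X_I$.

By Lemma 3.1, $T_x$ is $\Lambda_0$-recoverable except with probability $ne^{-m_0/(8n\kappa)}$. Assume that it is. Let $z=x'-x$ satisfy $\|z\|\le r/(6n^2)\le\tau/(4\Lambda_0)$. Write $z=v+e$ with $v\in T_x$ and $\|e\|\le\|z\|/(4\Lambda_0)$. Then
$$\|z\|\le\Lambda_0\|z_I\|+(\Lambda_0+1)\|e\|\le\Lambda_0\|z_I\|+\tfrac12\|z\|,$$
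which is the required inequality for nearby points.

Call the other points of $\mathcal X$ distant. In each covering ball that contains a distant point, choose one. Except with probability $Me^{-\gamma m_0}$, each chosen point differs from $x$ by at least $\alpha$ somewhere on $I$. Every distant $x'$ then satisfies $\|(x'-x)_I\|\ge\alpha/2$, which suffices because $\|x'-x\|\le1$.

The two failure probabilities sum to at most $\eta=n^{-\lambda-1}/7$. So $\mu$ is $(m_0,\Lambda,\eta)$-recoverable and $\tau$-flat. Apply Theorem 1 with $\varepsilon=1$ and $\delta=n^{-\lambda}$. $\square$

*Remark 3.2.* Tangent coherence alone does not imply identification. Let $x=t\mathbf 1+v/2$, with $t$ uniform in $(0,\frac12)$ and $v$ an independent uniform vector of even weight in $\{0,1\}^n$. Every tangent space has the minimal coherence $1/n$. Yet using odd weights instead leaves every proper marginal unchanged.

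## 4. Conclusion

Under stable recovery, not knowing the model costs $O((n/G)\log n)$ additional coordinates per mask. For quantized signals, the same surplus lets a self-supervised learner compete with a supervised one on every distribution.

These results are information-theoretic. The penalty in Definition 2.6 is a maximum over all signals, and we do not know for which decoder classes it can be optimized efficiently. It also remains open whether the factor $\varepsilon^{-2}$ in Theorem 3 is optimal, and whether the factor $\log n$ is needed when $m-m_0$ is much smaller than $m$.

## A. Distributions with Equal Masked Marginals

*Proof of Theorem 7(a).* The number of coordinates lying in no mask has mean $n(1-m/n)^G$. The corresponding indicators are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, an unseen coordinate $i$ exists with the stated probability.

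Replacing $x_i$ by $0$, or by $1$, then gives a consistent distribution. Since $\tau<\frac12$, one of the events $|x_i|>\tau$ and $|x_i-1|>\tau$ has $\mu$-measure at least $\frac12$. $\square$

*Proof of Theorem 7(b).* Take a prime $n\le P\le2n$ and a Reed–Solomon code $K\subseteq\mathbb F_P^n$ of dimension $m_0$. Embed $\mathbb F_P$ as $\{0,\frac1P,\dots,\frac{P-1}P\}$, and let $\mu$ be uniform on $K$. Any $m_0$ coordinates determine a codeword, which gives recoverability and flatness as in Section 3.1.

Each mask imposes $m-m_0$ linear conditions on a vector that is to agree with a codeword there. The solutions form a space of dimension at least $n-G(m-m_0)>m_0$, so there is a solution $y\notin K$. The uniform distribution on $y+K$ is consistent, and its support is disjoint from $K$. $\square$

*Proof of Theorem 7(c).* Put $\Delta=\lfloor m/20\rfloor$. Call a tuple of masks *typical* if each coordinate lies in at most $\Delta$ masks and any two masks share at most $9$ coordinates. The number of masks containing a coordinate is binomial with mean at most $m/40$. Two masks share at least $10$ coordinates with probability at most $(m^2/n)^{10}=O(n^{-10/3})$. By Chernoff's inequality and union bounds, the masks are typical with probability tending to one.

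*A code for one typical tuple.* Take a prime $n^2\le P\le2n^2$, and put $u_g=(1,g,\dots,g^{2\Delta-1})\in\mathbb F_P^{2\Delta}$. Any $2\Delta$ of these vectors are independent. Let $U_i=\operatorname{span}\{u_g:i\in S_g\}$. Choose independent uniform linear functionals $\varphi_i$ vanishing on $U_i$, and let $\varphi=(\varphi_1,\dots,\varphi_n)$.

If $u\notin U_i$, then $\varphi_i(u)$ is uniform. So the probability that some $u$ has $4\Delta+1$ indices $i$ with $u\notin U_i$ and $\varphi_i(u)=0$ is at most
$$P^{2\Delta}(n/P)^{4\Delta+1}\le P^{-1/2}<1.$$
Fix a $\varphi$ for which no such $u$ exists.

A nonzero $u$ has at most one representation as a combination of at most $\Delta$ of the $u_g$. If $u\in U_i$, then $i$ lies in every mask used by that representation. Hence $\varphi(u)$ has at most $m+4\Delta<n$ zeros, and $\varphi$ is injective. If the first entry of $u$ is zero, any such representation uses at least two masks. In that case $\varphi(u)$ has at most $9+4\Delta<m_0$ zeros.

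Let $K$ and $K'$ be the images under $\varphi$ of the vectors with first entry $0$ and $1$, respectively. These sets are disjoint, and any $m_0$ coordinates determine a word of $K$. Also, $K'=K+\varphi(u_g)$ for every $g$, and $\varphi(u_g)$ vanishes on $S_g$. So the uniform distributions on $K$ and $K'$ have the same marginal on every $S_g$.

*All typical tuples at once.* Number the typical tuples $t=1,\dots,t_*$, with codes $K_t$ and $K'_t$. Read field elements as integers in $[0,P-1]$. Let $\mu$ be the law of
$$x=\sum_t(2P)^{-t}c^t\in[0,1]^n,$$
where the $c^t$ are independent and uniform in $K_t$.

Suppose that two such expansions first differ at level $t$. Their distance is at most $P(2P)^{-t}$. On any $m_0$-set, some coordinate differs at level $t$, and the later levels contribute at most $\frac12(2P)^{-t}$. Their distance on that set is therefore at least $\frac12(2P)^{-t}$. So the support is $2P$-recoverable from every $m_0$-set, and $2P\le4n^2$.

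If the masks form the $t$-th tuple, replace $K_t$ by $K'_t$. The resulting distribution is consistent. Its support lies in $\hat{\mathcal X}$ and, by uniqueness of the digits, is disjoint from $\mathcal X$. $\square$

## B. Sampling Inequalities and Reach

This appendix states the published results used above.

**Lemma B.1** ([16, Theorem 4]). *Let $Y$ and $Y'$ be the sums of $j$ uniform draws from a finite list of real numbers, without and with replacement respectively. Then $\mathbb E\,\phi(Y)\le\mathbb E\,\phi(Y')$ for every continuous convex $\phi$.*

**Lemma B.2** ([17, Theorem 1.1]). *Let $Y_j$ be independent positive semidefinite $k\times k$ matrices of spectral norm at most $\kappa$, with $\mathbb E\sum_jY_j=a\,\mathrm{Id}$. Then*
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_jY_j\Big)\le a/2\Big)\le k\,e^{-a/(8\kappa)}.$$

**Lemma B.3** (the main theorem of [18], with a fixed isometry constant). *For every $A$ there are $C',c>0$ such that the following holds. Let $U$ be an orthogonal $n\times n$ matrix with entries at most $A/\sqrt n$ in absolute value, and let $s\ge1$. For some $j\le C's\log^2(2s)\log n$, draw $i_1,\dots,i_j$ independently and uniformly from $[n]$. With probability at least $1-n^{-c}$, every $v=Uz$ with $z$ being $s$-sparse satisfies*
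$$\|v\|_2^2\le\frac{2n}j\sum_{l=1}^jv_{i_l}^2.$$

**Lemma B.4** ([19, Theorem 4.18]). *Let $\mathcal X$ be a compact $C^2$ submanifold without boundary, of reach at least $r$. For all $x,x'\in\mathcal X$, the Euclidean distance from $x'-x$ to the tangent space at $x$ is at most $\|x'-x\|_2^2/(2r)$.*
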